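# A Short Convergence Proof for the Expected Residual Minimization Formulation of Stochastic Second-Order-Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper considers the smoothed Monte Carlo method of Lin, Luo, Zhang and Zhang for stochastic second-order-cone complementarity problems (SSOCCP). Their main convergence theorem says that accumulation points of stationary points of the approximation problems are, with probability one, Clarke stationary for the expected residual minimization (ERM) formulation based on the natural residual. We give a short proof, assuming that the random variable has compact support and that the underlying mapping and its Jacobian are jointly continuous. The proof writes the smoothed residual as an average of the unsmoothed residual along a line. It needs no formula for a generalized Jacobian, no Jacobian consistency theorem, and no case distinction on the accumulation point.

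**Keywords** SSOCCP · ERM formulation · natural residual · Monte Carlo approximation · gradient consistency

## 1 Introduction

Let
$$\mathcal K^\nu:=\{(s_1,s_2)\in\Re\times\Re^{\nu-1}\mid \|s_2\|\le s_1\}$$
be the second-order cone in $\Re^\nu$, and let $\mathcal K:=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$ with $n_1+\cdots+n_m=n$. Given a random variable $\xi$ with support $\Omega$ and a mapping $F:\Re^{2n+l}\times\Omega\to\Re^{n+l}$, the SSOCCP asks for a point $w=(x,y,z)\in\Re^n\times\Re^n\times\Re^l$ with
$$x\in\mathcal K,\quad y\in\mathcal K,\quad x^Ty=0,\quad F(w,\xi)=0\quad \text{a.e. }\xi\in\Omega. \tag{1}$$

On each block, the complementarity conditions can be expressed as an equation $\phi(s,t)=0$. Two standard choices [8] are the Fischer–Burmeister function and the natural residual,
$$\phi_{\rm FB}(s,t):=s+t-(s^2+t^2)^{1/2},\qquad \phi_{\rm NR}(s,t):=s-[s-t]_+ .$$
Here $s^2:=(\|s\|^2,2s_1s_2)$ is the Jordan square, the square root is taken in $\mathcal K^\nu$, and $[\cdot]_+$ is the projection onto $\mathcal K^\nu$.

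The spectral values and vectors of $s-t$ are
$$\lambda_i:=s_1-t_1+(-1)^i\|s_2-t_2\|,\qquad u^i:=\frac12\Big(1,\,(-1)^i\frac{s_2-t_2}{\|s_2-t_2\|}\Big),\qquad i=1,2. \tag{2}$$
When $s_2=t_2$, the quotient is replaced by any fixed unit vector. When $\nu=1$, we read $\lambda_i=s-t$ and $u^i=1/2$. With $[\lambda]_+:=\max\{\lambda,0\}$, the usual formula for the projection [8] gives
$$\phi_{\rm NR}(s,t)=s-\sum_{i=1}^2[\lambda_i]_+u^i. \tag{3}$$
For $\mu>0$, Fukushima, Luo and Tseng [8] smooth this function by
$$\phi^\mu_{\rm NR}(s,t):=s-\sum_{i=1}^2\frac{\lambda_i+\sqrt{\lambda_i^2+4\mu^2}}{2}\,u^i. \tag{4}$$

Problem (1) usually has no solution. Following Chen and Fukushima [5], Lin, Luo, Zhang and Zhang [11] therefore minimize an expected squared residual, which they approximate by sampling and smoothing. Their main convergence result [11, Theorem 2] concerns the stationary points of these approximations for $\phi_{\rm NR}$. Its proof relies on the generalized Jacobian formulas and the Jacobian consistency theorem of Hayashi, Yamashita and Fukushima [9], and it treats five positions of the accumulation point separately. Later work studies linear problems [15] and other complementarity functions [14]. We know of no published simplification of the proof.

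In this paper, we prove the theorem from one observation: adding a multiple of $e:=(1,0,\dots,0)$ to $t$ shifts both spectral values in (2) equally and leaves the spectral vectors unchanged. It follows that (4) is an average of translates of (3). The gradient of the squared smoothed residual is then, up to a vanishing error, an average of gradients of the squared residual itself. Limits of such averages lie in the Clarke generalized gradient because that set is convex.

The ingredients come from earlier work. The integral representation of the scalar function in (4) is due to Chen and Mangasarian [2]. Sun and Qi [12, 13] develop convolution smoothing for variational inequalities, and the idea of averaging a projection over translates belongs to that line of work. The principle that gradients of averaged functions accumulate in the Clarke generalized gradient is known from the theory of mollifiers; see Ermoliev, Norkin and Wets [7] and, recently, Le [10]. Gradient consistency for composite smoothing functions is studied by Chen [4] and by Burke, Hoheisel and Kanzow [1]. Our contribution is the reduction of [11, Theorem 2] to this averaging principle. The form of the principle that we need is proved below.

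Section 2 contains the proof, together with the easier case of $\phi_{\rm FB}$ [11, Theorem 1]. Section 3 compares it with the earlier arguments. The results of [11] on convergence rates and existence of solutions are not considered here.

We assume throughout that $\Omega$ is a compact subset of a Euclidean space, that $F$ is differentiable in $w$, and that $F$ and $\nabla_wF$ are continuous in $(w,\xi)$. The proofs in [11] use these properties and also continuous second derivatives. The symbol $\nabla$ stands for the transposed Jacobian, $\|\cdot\|$ for the Euclidean norm or the induced matrix norm, $\operatorname{dist}$ for the Euclidean distance, and $\operatorname{co}$ for the convex hull.

## 2 Convergence analysis for the ERM formulation

Let $\Phi_{\rm FB}(w)$, $\Phi_{\rm NR}(w)$ and $\Phi^\mu_{\rm NR}(w)$ be the vectors in $\Re^n$ obtained by applying $\phi_{\rm FB}$, $\phi_{\rm NR}$ and $\phi^\mu_{\rm NR}$ to each of the $m$ blocks of $(x,y)$. Their squared norms are denoted by $\Psi_{\rm FB}(w)$, $\Psi_{\rm NR}(w)$ and $\Psi^\mu_{\rm NR}(w)$.

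Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$, let $N_k\to\infty$, and put
$$f(w):=\mathbb E_\xi\big[\|F(w,\xi)\|^2\big],\qquad f_k(w):=\frac1{N_k}\sum_{i=1}^{N_k}\|F(w,\xi^i)\|^2 .$$
The sampling error is handled by a standard equicontinuity argument. Since accumulation points depend on the sample, we choose one null set that works for all of them.

**Lemma 1** *The functions $f$ and $f_k$ are continuously differentiable. With probability one, the following holds: whenever $w^k\to\bar w$ along a subsequence, $\nabla f_k(w^k)\to\nabla f(\bar w)$ along that subsequence.*

*Proof* The mapping $G(w,\xi):=2\nabla_wF(w,\xi)F(w,\xi)$ is bounded and uniformly continuous on $B\times\Omega$ for every compact set $B$. Hence $f$ and $f_k$ are continuously differentiable, and their gradients are the mean and the sample mean of $G$. By the strong law of large numbers, with probability one, $\nabla f_k(q)\to\nabla f(q)$ for all of the countably many points $q$ with rational coordinates. Fix such an outcome.

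Put $\delta(w):=\max_{\xi\in\Omega}\|G(w,\xi)-G(\bar w,\xi)\|$, so that $\delta(w)\to0$ as $w\to\bar w$. For rational $q$,
$$\|\nabla f_k(w^k)-\nabla f(\bar w)\|\le\delta(w^k)+2\delta(q)+\|\nabla f_k(q)-\nabla f(q)\|.$$
Let $k\to\infty$ along the subsequence, and then let $q\to\bar w$. ∎

### 2.1 The case of $\phi_{\rm FB}$

Here the ERM model minimizes $f+\Psi_{\rm FB}$, and its approximation minimizes $f_k+\Psi_{\rm FB}$. As in [11], we use the result of Chen and Tseng [3, Proposition 2] that $\|\phi_{\rm FB}\|^2$ is continuously differentiable on $\Re^\nu\times\Re^\nu$. This result is not needed in Subsection 2.2.

**Theorem 1** *Under the assumptions of Section 1, the following holds with probability one. If $w^k$ is a stationary point of $f_k+\Psi_{\rm FB}$ for each $k$, then every accumulation point of $\{w^k\}$ is a stationary point of $f+\Psi_{\rm FB}$.*

*Proof* Pass to the limit in $\nabla f_k(w^k)+\nabla\Psi_{\rm FB}(w^k)=0$ along a convergent subsequence, using Lemma 1. ∎

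### 2.2 The case of $\phi_{\rm NR}$

Let $\mu_k>0$ and $\mu_k\to0$. The ERM model and its approximation are
$$\min_w\ \theta_{\rm NR}(w):=f(w)+\Psi_{\rm NR}(w) \tag{5}$$
and
$$\min_w\ \theta^k_{\rm NR}(w):=f_k(w)+\Psi^{\mu_k}_{\rm NR}(w). \tag{6}$$
Stationarity has the same meaning as in [11].

**Definition 1** [6] For a locally Lipschitz function $h:\Re^p\to\Re$, the *Clarke generalized gradient* at $w$ is
$$\partial h(w):=\operatorname{co}\Big\{\lim_{j\to\infty}\nabla h(v^j)\ \Big|\ v^j\to w,\ h\text{ is differentiable at each }v^j\Big\}.$$
The point $w$ is *stationary* for $h$ if $0\in\partial h(w)$.

The set $\partial h(w)$ is nonempty, compact and convex [6]. Since $f$ is continuously differentiable, the definition gives
$$\partial\theta_{\rm NR}(w)=\nabla f(w)+\partial\Psi_{\rm NR}(w). \tag{7}$$

From now on, we drop the subscript NR from $\Phi$ and $\Psi$. Projections are nonexpansive, so $\Phi$ has a global Lipschitz constant $L$. Let $a\in\Re^{2n+l}$ be the vector whose $x$- and $z$-parts vanish and whose $y$-part equals $e$ in every block. Define
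$$\rho(\tau):=\frac{2}{(\tau^2+4)^{3/2}},\qquad\tau\in\Re .$$
The functions $\rho(\tau)$ and $\tau\rho(\tau)$ have the antiderivatives $\tau/(2\sqrt{\tau^2+4})$ and $-2/\sqrt{\tau^2+4}$. Hence $\rho$ is a probability density with $\int_\Re|\tau|\rho(\tau)\,d\tau=2$. Integrating over $\tau\le\lambda/\mu$ and writing $r:=\sqrt{\lambda^2+4\mu^2}$, we also obtain the identity of [2],
$$\int_\Re[\lambda-\mu\tau]_+\,\rho(\tau)\,d\tau=\lambda\Big(\frac12+\frac{\lambda}{2r}\Big)+\frac{2\mu^2}{r}=\frac{\lambda+r}{2}. \tag{8}$$

**Lemma 2** *For every $\mu>0$, the mapping $\Phi^\mu$ is continuously differentiable, and*
$$\Phi^\mu(w)=\int_\Re\Phi(w+\mu\tau a)\,\rho(\tau)\,d\tau,\qquad \nabla\Phi^\mu(w)=\int_\Re\nabla\Phi(w+\mu\tau a)\,\rho(\tau)\,d\tau \tag{9}$$
*for every $w$. The second integrand is defined for all but finitely many $\tau$.*

*Proof* Replacing $t$ by $t+\mu\tau e$ in (2) replaces $\lambda_i$ by $\lambda_i-\mu\tau$ and does not change $u^i$. Thus
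$$\phi_{\rm NR}(s,t+\mu\tau e)=s-\sum_{i=1}^2[\lambda_i-\mu\tau]_+u^i .$$
By (8), integration against $\rho$ turns the right-hand side into (4). This proves the first formula.

The function $\phi_{\rm NR}$ is smooth near every point where $\lambda_1\lambda_2\ne0$. Indeed, it locally equals $t$ or $s$ if the spectral values have the same sign. Otherwise it locally equals $s-\lambda_2u^2$, with $s_2\ne t_2$. Each of the $2m$ shifted spectral values vanishes for only one $\tau$, so $\Phi$ is smooth near $w+\mu\tau a$ for all but at most $2m$ values of $\tau$.

The difference quotients and Jacobians of $\Phi$ are bounded by $L$. Dominated convergence therefore allows us to differentiate the first formula under the integral sign, and shows that the derivative is continuous in $w$. ∎

**Lemma 3** *If $w^k\to\bar w$, $\mu_k>0$ and $\mu_k\to0$, then*
$$\lim_{k\to\infty}\operatorname{dist}\big(\nabla\Psi^{\mu_k}(w^k),\,\partial\Psi(\bar w)\big)=0 .$$

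*Proof* Put
$$w^k_\tau:=w^k+\mu_k\tau a,\qquad g^k(\tau):=2\nabla\Phi(w^k_\tau)\,\Phi^{\mu_k}(w^k).$$
By Lemma 2, all the $g^k$ are defined outside one countable set of values of $\tau$, and
$$\nabla\Psi^{\mu_k}(w^k)=2\nabla\Phi^{\mu_k}(w^k)\,\Phi^{\mu_k}(w^k)=\int_\Re g^k(\tau)\rho(\tau)\,d\tau. \tag{10}$$
The first formula in (9) gives $\|\Phi^{\mu_k}(w^k)-\Phi(w^k)\|\le2L\|a\|\mu_k$. Hence $\Phi^{\mu_k}(w^k)\to\Phi(\bar w)$, and $g^k(\tau)$ is bounded uniformly in $k$ and $\tau$.

Fix $\tau$ outside the countable set. Then $w^k_\tau\to\bar w$, and $\Psi$ is differentiable at $w^k_\tau$ with gradient $2\nabla\Phi(w^k_\tau)\Phi(w^k_\tau)$. Therefore
$$\|g^k(\tau)-\nabla\Psi(w^k_\tau)\|\le2L\,\|\Phi^{\mu_k}(w^k)-\Phi(w^k_\tau)\|\to0 .$$
By Definition 1, every accumulation point of the bounded sequence $\{g^k(\tau)\}$ lies in $\partial\Psi(\bar w)$. Thus $\operatorname{dist}(g^k(\tau),\partial\Psi(\bar w))\to0$.

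The distance to a convex set is a convex function. By (10), Jensen's inequality and dominated convergence,
$$\operatorname{dist}\big(\nabla\Psi^{\mu_k}(w^k),\partial\Psi(\bar w)\big)\le\int_\Re\operatorname{dist}\big(g^k(\tau),\partial\Psi(\bar w)\big)\rho(\tau)\,d\tau\to0 .\qquad∎$$

We can now prove the main result, which is [11, Theorem 2]. No relation between the rates of $N_k\to\infty$ and $\mu_k\to0$ is required.

**Theorem 2** *Under the assumptions of Section 1, the following holds with probability one. If $w^k$ is a stationary point of (6) for each $k$, then every accumulation point $\bar w$ of $\{w^k\}$ is a stationary point of (5).*

*Proof* Fix an outcome for which the conclusion of Lemma 1 holds, and take a subsequence along which $w^k\to\bar w$. By stationarity and Lemma 1,
$$\nabla\Psi^{\mu_k}(w^k)=-\nabla f_k(w^k)\to-\nabla f(\bar w).$$
Since $\partial\Psi(\bar w)$ is closed, Lemma 3 gives $-\nabla f(\bar w)\in\partial\Psi(\bar w)$. By (7), $0\in\partial\theta_{\rm NR}(\bar w)$. ∎

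## 3 Comparison with earlier arguments

The proof in [11] starts from the explicit Jacobian of $\phi^\mu_{\rm NR}$, a block matrix described by four coefficient functions [8]. It takes from [9] the explicit generalized gradients at the nonsmooth points. It also uses Jacobian consistency [9], which is the special case $w^k\equiv\bar w$ of Lemma 3. Because the points $w^k$ move, that special case is not enough, and the limits of the coefficients are examined in five cases.

The proof in Subsection 2.2 uses none of these results. Its only inputs about the cone are formula (3) and the nonexpansiveness of the projection. No entry of a Jacobian is computed, and the position of $\bar w$ plays no role. The smoothness of $\phi^\mu_{\rm NR}$, its $O(\mu)$ approximation error and the Jacobian consistency of $\Psi^\mu$ are all quoted in [11], whereas here they are obtained in the course of the proof.

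The general theory of smoothing does not remove the need for Lemma 2. The results in [1] concern finite max-functions composed with smooth mappings, while the spectral values and vectors in (2) are not smooth where $s_2=t_2$. The mollifiers in [7, 10] are densities on the whole space, while the prescribed smoothing (4) averages over a line. Moreover, it averages $\Phi$ rather than $\Psi$, which is why Lemma 3 compares $g^k(\tau)$ with $\nabla\Psi(w^k_\tau)$.

*Remark 1* The convex hull in Definition 1, which enters through Jensen's inequality, cannot be omitted from Theorem 2. Take $n=1$, $l=0$ and $F(x,y,\xi):=\frac12(x+y)-2$, so that
$$\theta_{\rm NR}(x,y)=\big(\tfrac12(x+y)-2\big)^2+\min\{x,y\}^2 .$$
At $x=y=c$, both partial derivatives of $\theta^k_{\rm NR}$ equal $2c-2-\mu_k$. The points with $c=1+\mu_k/2$ are therefore stationary for (6), and they converge to $(1,1)$. The only limits of gradients of $\theta_{\rm NR}$ at $(1,1)$ are $(1,-1)$ and $(-1,1)$, neither of which is zero.

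## 4 Conclusions

For compact $\Omega$ and jointly continuous $F$ and $\nabla_wF$, we have derived the main convergence theorem of [11] from the averaging formula (9), the convexity of the Clarke generalized gradient, and the law of large numbers.

The argument also covers the constrained model suggested in [11, Section 5]. Let $X$ be a closed convex set, such as $\mathcal K\times\mathcal K\times\Re^l$, with normal cone $N_X$. Suppose that $w^k\in X$, that $-\nabla\theta^k_{\rm NR}(w^k)\in N_X(w^k)$, and that $w^k\to\bar w$ along a subsequence. By Lemmas 1 and 3 and the compactness of $\partial\theta_{\rm NR}(\bar w)$, with probability one a further subsequence of $\nabla\theta^k_{\rm NR}(w^k)$ converges to an element of $\partial\theta_{\rm NR}(\bar w)$. Since $N_X$ has a closed graph, $0\in\partial\theta_{\rm NR}(\bar w)+N_X(\bar w)$.
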